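# Optimal User-Level Private Stochastic Convex Optimization for Every Tail, and the Limits of Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the rates of Lowy (2026) for heavy-tailed stochastic convex optimization under user-level differential privacy can be improved by using the whole tail of the sample Lipschitz parameter. For every law of this parameter with a finite mean, we prove an explicit lower bound on the excess risk. One algorithm, given no information about the law, matches all of these bounds up to logarithmic factors with $\widetilde O(1/\varepsilon)$ users. This answers the question of parameter-free optimization left open in that work.

The characterization contains a term that finite variance hides. With $n$ users, $m$ samples per user and a bounded moment of order $1<k<2$, the optimal rate includes $(d/(n^2m\varepsilon^2))^{1-1/k}$. In this setting, algorithms that see only user averages are polynomially suboptimal, and polynomially many weighted averages per user can be necessary even when the weights are chosen adaptively. Finally, parameter-free mean estimation, unlike optimization, is impossible with any number of users.

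## 1 Introduction

In *stochastic convex optimization* (SCO), we use samples from an unknown distribution $P$ to minimize
$$F(w):=\mathbb E_{z\sim P}f(w,z)$$
over a compact convex set $\mathcal W\subset\mathbb R^d$ of diameter $D$. Each $f(\cdot,z)$ is convex, and the *excess risk* of $w$ is $F(w)-F^*$, where $F^*=\min_{\mathcal W}F$. The samples belong to $n$ users, who hold $m$ i.i.d. samples each. *User-level differential privacy* (DP) requires the output to be insensitive to replacing all samples of one user (Levy et al., 2021).

The difficulty of the problem depends on the sample Lipschitz parameter
$$\mathcal L(z):=\sup_{w\in\mathcal W}\|\nabla f(w,z)\|.$$
Throughout, write
$$a:=\frac{\sqrt d}{n\varepsilon},\qquad \kappa:=\frac1{\sqrt{nm}}+\frac a{\sqrt m},\qquad p:=\min\Big\{1,\frac{a+a^2}{m}\Big\}.$$
We say that there are *few users* when $a>1$. Given public bounds $\mathbb E\mathcal L^j\le G_j^j$ for $j\in\{2,k\}$, where $k\ge2$, Lowy (2026) proved that the minimax excess risk is $\widetilde\Theta(D\min\{G_2,\mathcal E\})$, with
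$$\mathcal E:=\kappa G_2+\min_{j\in\{2,k\}}G_j\,(a/m)^{1-1/j}.\tag{1}$$
This is the user-level rate for bounded data plus the item-level heavy-tailed rate for $nm$ samples.

That result has three restrictions. The tail enters only through two moments, one of which is the second. Both moments must be supplied to the algorithm. And the algorithms, like those of Esfandiari et al. (2022), Asi and Liu (2024), Zhao et al. (2024) and Agarwal et al. (2025), begin by averaging within each user. We study what each restriction costs.

### 1.1 Our contributions

> **Question 1.** What is the best excess risk for a given law of $\mathcal L$, and can it be attained without knowing that law?

**Contribution 1: Tight bounds for every tail.** Let $\nu$ be a law on $[0,\infty)$ with finite mean. Let $Q$ be its nonincreasing quantile function, so that $Q(U)\sim\nu$ for $U$ uniform on $(0,1)$. Define
$$\mathcal R(\nu):=\int_0^pQ(u)\,du+\kappa\Big(\int_p^1Q(u)^2\,du\Big)^{1/2}.\tag{2}$$
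Every private algorithm, even one that knows $\nu$, has excess risk $\Omega(D\mathcal R(\nu))$ on some problem in which $\mathcal L$ has law exactly $\nu$ (Theorem 3.2).

Conversely, one algorithm attains $\widetilde O(D\mathcal R(\nu))$ for all $\nu$ (Theorem 3.1). It needs no moment order, moment bound or range for the scale. In particular, it attains (1) for all $k\ge2$ at once.

> **Question 2.** When the variance is infinite, does the rate still split as in (1), and do user averages still suffice?

**Contribution 2: A new rate, which averaging cannot attain.** With few users, both answers are negative. For $1<k<2$, the optimal excess risk is $\widetilde\Theta(DG_k\,p^{1-1/k})$, and we give the corresponding rate for mean estimation. When $1\ll a\ll\sqrt m$, this is polynomially larger than both the bounded-data rate and the item-level rate.

For $1\le a\le\sqrt m$, an estimator that sees only user averages loses a further factor $\widetilde\Omega(a^{2/k-1})$. If it may see several weighted averages per user, with weights fixed in advance, then $\widetilde\Theta(a^2)$ of them are necessary and sufficient for the optimal rate. With adaptive weights, $\widetilde\Omega(a)$ are still necessary (Theorem 4.2).

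For example, take $k=4/3$ and $n=\widetilde\Theta(1/\varepsilon)$. Constant accuracy then takes $\widetilde\Theta(d)$ samples per user, whereas any method based on user averages needs $\widetilde\Omega(d^2)$.

**Table 1.** Mean estimation with unit $k$-th central moment, for $1<k<2$ and $1\le a\le\sqrt m$, ignoring logarithms. The first three rows are what earlier techniques yield in this setting.

| Result | Error | Type |
|---|---|---|
| Private aggregation of user averages (Esfandiari et al., 2022) | $a\,m^{-(1-1/k)}$ | Upper bound |
| Item-to-user reduction (Ghazi et al., 2023) | $(a/\sqrt m)^{1-1/k}$ | Upper bound, constant $\varepsilon$ |
| Gaussian and rare-outlier instances (Lowy, 2026) | $a/\sqrt m+(a/m)^{1-1/k}$ | Lower bound |
| **Theorem 4.1: all estimators** | $(a^2/m)^{1-1/k}$ | Tight |
| **Theorem 4.2: $B\le a^2$ fixed averages per user** | $(a/\sqrt B)\,(B/m)^{1-1/k}$ | Tight |

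> **Question 3.** Can mean estimation also be made parameter-free?

**Contribution 3: An impossibility result.** It cannot. For any $n$ and $m$, and $\delta\le c/(nm)^2$, no private estimator has error bounded by a fixed multiple of the unknown $(\mathbb E|z-\mu|^k)^{1/k}$, even in one dimension (Theorem 5.1). Thus two problems that share the rate (1) behave differently once the public moment bounds are withheld.

The appendices contain the full proofs.

### 1.2 Challenges and techniques

**Lower bound for every tail.** Rare-outlier constructions put the signal in samples that most users never see. With few users, a harder instance gives each user about $a^2$ informative samples, so it cannot be analyzed through an item-level bound. We let a sample at quantile $u$ carry a fraction $h(u)$ of the signal. Fingerprinting bounds a user's influence by the Euclidean norm of the user's $m$ values of $h$. Optimizing over $h$ gives (2).

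**Parameter-free optimization.** The right threshold for an individual sample is $Q(p)$, but quantiles cannot be found privately on an unbounded domain. We instead find the largest dyadic interval with probability at least about $p$. Its location may be far below $Q(p)$. However, all intervals in between are light, so their contributions to the bias form a geometric series.

**Limits of averaging.** We multiply Gaussian noise by truncated Pareto scales of index one. For such noise, $B$ fixed linear measurements carry no more information than $\widetilde O(B)$ samples. Adaptive measurements can learn where the large scales lie, but their likelihood depends on the scales only through a $B\times B$ Gram matrix. A net over these matrices limits their information to that of $\widetilde O(B^2)$ samples.

## 2 Preliminaries

An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-user-level DP* if
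$$\Pr(\mathcal A(Z)\in E)\le e^\varepsilon\Pr(\mathcal A(Z')\in E)+\delta$$
for every event $E$ and all datasets $Z,Z'$ that differ in one user's block. We call such algorithms *private*. Distributional assumptions are used only for accuracy.

We take $0<\varepsilon\le1$ and $0<\delta<1/2$, and set $\Lambda:=\log(enmd/(\varepsilon\delta))$. Tildes hide powers of $\Lambda$ and constants depending on $k$. Unmarked norms are Euclidean. Losses are differentiable near $\mathcal W$, and $F$ is finite. The error of a mean estimator is measured at confidence $0.95$.

Our SCO algorithm evaluates $\mathcal L(z)$ on each sample. Any computable per-sample upper bound can be used instead, in which case $\nu$ is the law of that bound.

Write $I_1:=\int_0^pQ$ and $I_2:=(\int_p^1Q^2)^{1/2}$, so that $\mathcal R(\nu)=I_1+\kappa I_2$. Since $a\ge1/(n\varepsilon)$, whenever $p<1$ we have
$$\kappa^2\le2p,\qquad p\ge\frac am\ge\frac1{nm\varepsilon},\qquad I_1\ge pQ(p),\qquad I_1\ge p\,\mathbb E\mathcal L.\tag{3}$$

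## 3 Stochastic convex optimization for every tail

### 3.1 Upper bound: Find a Popular Scale, Rescale, Optimize

We use the following form of AboveThreshold (Dwork and Roth, 2014).

**Subroutine First.** Each of $s\le n$ users submits a set of at most $nm$ indices from a countable ordered set. Put $H=C_1\Lambda/\varepsilon$ and draw the threshold $H+\mathrm{Lap}(2/\varepsilon)$. Scan the submitted indices in order. Return the first whose count plus fresh $\mathrm{Lap}(4/\varepsilon)$ noise reaches the threshold, or $\bot$ if there is none.

**Algorithm 1: Parameter-free SCO.** All marks below are drawn independently.

1. Fix $w_1\in\mathcal W$. If $p=1$, return $w_1$. Otherwise form three disjoint groups of $s=\lfloor n/3\rfloor$ users.
2. *Scale.* Each user in the first group marks each sample with probability $r_0=1/(nm\varepsilon p)$. The user submits every $j\in\mathbb Z$ for which a marked sample has $\mathcal L(z)\in(2^{j-1},2^j]$. Run First in decreasing order. If it returns $\bot$, return $w_1$. If it returns $j$, set $R=2^j$.
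3. *Second moment.* For each $r\in\{2^{-l}:0\le l\le\lceil\log_2(nm)\rceil\}$, each user in the second group marks each sample with probability $r\min\{1,\mathcal L(z)^2/R^2\}$, and submits $r$ if some sample is marked. Run First in increasing order to obtain $r$, reading $\bot$ as $r=1$. Set $\hat\sigma^2=16HR^2/(smr)$.
4. Run Algorithm 2 on the third group with the losses $f_R(w,z)=\min\{1,R/\mathcal L(z)\}f(w,z)$.

**Algorithm 2: Filtered noisy gradient descent** (after Asi and Liu, 2024). Set
$$T=(sm)^2,\qquad \tau=C_2\Lambda\Big(\frac{\hat\sigma}{\sqrt m}+\frac Rm\Big),\qquad \varsigma=\frac{C_2\tau\sqrt{T\Lambda}}{s\varepsilon},\qquad \eta=\frac{D/T}{\hat\sigma/\sqrt{sm}+\varsigma\sqrt{d/T}}.$$
For $t=1,\dots,T$:

1. Let $y_{t,i}$ be the average of $\nabla f_R(w_t,z)$ over the samples of user $i$.
2. Call $i,i'$ *friends* if $\|y_{t',i}-y_{t',i'}\|\le\tau$ for all $t'\le t$. If $i$ has $h_i$ friends, including itself, put $\omega_i=(4h_i/s-3)_+$. Let $\Omega_t=\sum_i\omega_i$.
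3. If $\Omega_t<s/2$, abort and return $w_1$. Otherwise set
$$w_{t+1}=\Pi_{\mathcal W}\Big(w_t-\eta\Big[\Omega_t^{-1}\sum_i\omega_iy_{t,i}+\xi_t\Big]\Big),\qquad \xi_t\sim\mathcal N(0,\varsigma^2I_d).$$

Return $T^{-1}\sum_{t\le T}w_t$ if $\Omega_T+\mathrm{Lap}(10/\varepsilon)\ge3s/4$, and $w_1$ otherwise.

**Theorem 3.1 (Parameter-free upper bound).** *For suitable absolute constants and $n\ge C\Lambda/\varepsilon$, Algorithm 1 is private. On every problem in which $\mathcal L$ has a law $\nu$ with finite mean, its output satisfies*
$$\mathbb E F(\hat w)-F^*\le C\Lambda^{3/2}D\,\mathcal R(\nu).$$

**Runtime.** The algorithm evaluates $\mathcal L$ once per sample and uses at most $(nm)^3$ sample gradients.

### 3.2 Matching lower bound

**Theorem 3.2 (Lower bound for every tail).** *Let $\delta\le\varepsilon/\sqrt d$, let $\mathcal W$ be a ball of diameter $D$, and let $\nu$ have finite mean. For every private algorithm, there is a distribution of linear losses with $\mathcal L\sim\nu$ on which*
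$$\mathbb EF(\hat w)-F^*\ge D\,\mathcal R(\nu)/512.$$

**Corollary 3.3 (Moment classes).** *Let $n\ge C\Lambda/\varepsilon$.*

*(i) For every $k\ge2$, Algorithm 1 has expected excess risk $\widetilde O(D\min\{G_2,\mathcal E\})$, where $G_2,G_k$ are the true moments.*

*(ii) For $1<k\le2$ and $\delta\le\varepsilon/\sqrt d$, the minimax expected excess risk under $\mathbb E\mathcal L^k\le G^k$ is*
$$\widetilde\Theta\bigg(DG\min\Big\{1,\ \frac{\sqrt d}{nm\varepsilon}+\frac d{n^2m\varepsilon^2}\Big\}^{1-1/k}\bigg).$$

## 4 Infinite variance and the limits of averaging

Fix $1<k\le2$. For mean estimation, assume $\mathbb E\|z-\mu\|^k\le G^k$, where $G$ is public and the mean $\mu\in\mathbb R^d$ is unrestricted.

### 4.1 The optimal rate for mean estimation

**Theorem 4.1.** *If $n\ge C\Lambda^4/\varepsilon$ and $\delta\le\varepsilon/\sqrt d$, the minimax error of private mean estimation is*
$$\widetilde\Theta\big(G\,p^{1-1/k}+G\,a/\sqrt m\big).$$

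### 4.2 Lower bound for weighted averages

A *query* consists of a user $i$ and weights $v\in\mathbb R^m$, and its answer is $\sum_jv_jz_{ij}$. An algorithm has *rank $B$* if the weights used for each user span at most $B$ dimensions and its output is a randomized function of the answers. It is *oblivious* if the queries are fixed in advance. It is *adaptive* if each query is a deterministic function of the earlier answers of all users.

Randomized queries are allowed if privacy holds for each fixed value of the coins that select them. We do not cover algorithms whose privacy depends on keeping those coins secret.

For the losses $f(w,z)=-\langle w,z\rangle$, any weighted minibatch gradient is a query, wherever it is evaluated. Thus the algorithms of Lowy (2026) are oblivious and have rank one.

**Theorem 4.2.** *Let $\delta\le\varepsilon/\sqrt d$ and $1\le B\le m$. Put*
$$K=\begin{cases}\min\{m,CB\Lambda\}&\text{for oblivious algorithms},\\ \min\{m,CB^2\Lambda\}&\text{for adaptive algorithms},\end{cases}\qquad \alpha_K=\frac a{\sqrt K}\Big(\frac Km\Big)^{1-1/k}.$$
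*Every private rank-$B$ mean estimator has worst-case error at least $c_kG\alpha_K$. On a ball of diameter $D$, every private rank-$B$ SCO algorithm has expected excess risk at least $c_kDG\min\{1,\alpha_K\}$ for some linear losses with $\mathbb E\mathcal L^k\le G^k$.*

*For oblivious mean estimation, the bound is tight up to logarithms whenever $B\le a^2$ and $n\ge C\Lambda^4/\varepsilon$.*

For $1\le a\le\sqrt m$, the ratio of $\alpha_K$ to the optimal rate is of order $(a^2/K)^{1/k-1/2}$. This gives the statements in Contribution 2. The exponent vanishes at $k=2$, so the assumption $k\ge2$ marks exactly the range in which user averages are always minimax optimal.

## 5 Parameter-free mean estimation is impossible

**Theorem 5.1.** *Fix $n,m$, $k\ge1$ and $\Gamma<\infty$, and let $\delta\le c/(nm)^2$. For every private estimator on $\mathbb R$, there is a finite mixture $P$ of Gaussians with a common mean $\mu$ such that*
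$$\Pr\Big(|\hat\mu-\mu|>\Gamma\,\big(\mathbb E_P|z-\mu|^k\big)^{1/k}\Big)>1/5.$$

The factor $\Gamma$ may depend arbitrarily on $n,m,\varepsilon,\delta$. The proof turns the magnitude of the estimator's error into a solution of the interior point problem. Optimization avoids this obstruction because, when no scale is popular, every feasible point is already accurate enough.

## 6 Conclusion

Formula (2) is, within a factor $O(\Lambda^{3/2})$, the best guarantee for user-level private SCO that depends on the losses only through the law of $\mathcal L$. It can be attained without knowing that law, but in general not from user averages.

We do not know whether the adaptive bound in Theorem 4.2 is tight. Reducing the gradient complexity of Algorithm 1, which is higher than that of Lowy (2026), and removing its access to $\mathcal L(z)$ also remain open.

# Appendix

## A Additional comparisons

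**Heavy tails.** The user-level results of Zhao et al. (2024), Agarwal et al. (2025) and Lowy (2026) assume finite variance. Tao et al. (2022) study infinite variance at the item level. The term $a^2/m$ plays no role there: when $m=1$, it exceeds $a/m$ only after the SCO bound has become trivial.

**Choosing a scale.** Clipping at a quantile appears in Amin et al. (2019) and Huang et al. (2021). Karwa and Vadhan (2018) use dyadic histograms to find a Gaussian's scale. The estimators of Dong and Yi (2023) need no range, but their guarantees involve further properties of the distribution, which is consistent with Theorem 5.1. Access to per-sample Lipschitz parameters is also used by Asi, Liu and Tian (2024).

**Borrowed tools.** Algorithm 2 is a variant of the method of Asi and Liu (2024), built on FriendlyCore (Tsfadia et al., 2022) and the stability argument of Bassily et al. (2020). Our lower bounds use fingerprinting (Bun et al., 2014; Kamath et al., 2019), in the alignment form used by Lowy (2026), and extend the rare-outlier idea of Barber and Duchi (2014). Lemma C.1 follows the pattern of no-contraction arguments for Cauchy sketches (Sohler and Woodruff, 2011). The reduction in Appendix D is a continuous version of the recursive step of Bun et al. (2015).

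## B Proofs for Section 3: Stochastic convex optimization

### B.1 Upper bound

**Lemma B.1 (First).** *For large $C_1$, First is private. Suppose that the submitted sets are i.i.d. and contain $j$ with probability $q_j$. Except with probability $1/(nm)$:*

- *a returned index has $q_j\ge H/(8s)$;*
- *every earlier index, or every index if $\bot$ is returned, has $q_j\le4H/s$.*

*Proof.* Fix neighboring inputs. AboveThreshold on the union of their submitted indices is $\varepsilon$-DP, because each count has sensitivity one. On either input, it differs from First only if one of at most $nm$ indices with count zero crosses the threshold. This has probability at most $(nm+1)e^{-\varepsilon H/16}\le\delta/4$. Privacy follows since $(1+e^\varepsilon)\delta/4\le\delta$.

For accuracy, note that $\sum_jq_j\le nm$. At most $snm$ indices have $q_j>4H/s$, and each has count above $2H$ except with probability $e^{-H/2}$. An index with $q_j<H/(8s)$ has count at least $H/2$ with probability at most
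$$(2esq_j/H)^{H/2}\le8sq_j(e/4)^{H/2}.$$
These probabilities sum to at most $8snm(e/4)^{H/2}$. Finally, all noises have magnitude at most $H/4$, except with probability $(snm+1)e^{-\varepsilon H/16}$. Both claims hold outside these events, whose total probability is at most $1/(nm)$. ∎

**Lemma B.2 (Solver).** *For $s\ge C\Lambda/\varepsilon$, Algorithm 2 is private. Let $F_R=\mathbb Ef_R$ and $\sigma^2=\mathbb E\min\{\mathcal L,R\}^2$, and suppose $\sigma\le\hat\sigma$. Except with probability $O(1/(nm))$, the output equals a random point $\bar w\in\mathcal W$ satisfying*
$$\mathbb EF_R(\bar w)-\min_{\mathcal W}F_R\le C\Lambda^{3/2}D\,(\kappa\hat\sigma+aR/m).$$

*Proof.* **Sensitivity.** Fix neighbors $Z,Z'$ and a common history $w_1,\dots,w_t$. Each unchanged user's weight moves by at most $4/s$. Thus $|\Omega_t-\Omega_t'|\le5$, and the two measures $\sum_i\omega_i\delta_{y_{t,i}}$ differ by at most $6$ in $\ell_1$. If $\Omega_t,\Omega'_t\ge s/2$, their normalizations are within $12/s$ in total variation.

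Any two points with positive weight, in either dataset, share an unchanged friend, so they are within $2\tau$ of each other. The weighted means therefore differ by at most $24\tau/s$.

**Privacy.** Modify both executions to abort as soon as $\min\{\Omega_t,\Omega'_t\}<s/2$. For the fixed pair $Z,Z'$, this rule depends only on the history. By adaptive composition of Gaussian mechanisms, the modified trajectories are $(\varepsilon/2,\delta_0)$-indistinguishable, where $\delta_0=e^{-3\Lambda}$ and $C_2$ is large. The final test costs another $\varepsilon/2$.

The sequence $\Omega_t$ is nonincreasing. Hence, if the modified execution aborts, the original either aborts or has $\Omega_T<s/2+5$. In the latter case, it passes the final test with probability at most $\delta_0$. The original algorithm is therefore $(\varepsilon,(2+e)\delta_0)$-DP, and $(2+e)\delta_0\le\delta$.

**The filter is inactive.** Call $w$ *bad for $i$* if user $i$'s average gradient at $w$ is more than $\tau/2$ from $\nabla F_R(w)$. By the Hilbert-space Bernstein inequality (Pinelis, 1994), a fixed $w$ is bad for $i$ with probability at most $e^{-6\Lambda}$.

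Let $Z'$ replace user $i$ by an independent copy. Before the first iterate that is bad for some user, we have $\Omega_t=s$ and $\Omega_t'\ge s-5$. Thus the modified trajectory on $Z$ reaches that iterate. The modified trajectory on $Z'$ is a prefix of the original trajectory on $Z'$, which is independent of user $i$'s original block.

By indistinguishability, the probability that a first bad iterate exists and is bad for $i$ is at most $eTe^{-6\Lambda}+\delta_0$. Summing over $i$ shows that, except with probability $O(1/(nm))$, all weights equal one and the final test passes. The output is then the average iterate $\bar w$ of unfiltered noisy gradient descent on the empirical loss $\hat F$ of all $N=sm$ samples.

**Risk of the unfiltered method.** For a minimizer $w^*$ of $F_R$, the standard projected-gradient bound gives
$$\mathbb E[\hat F(\bar w)-\hat F(w^*)]\le\frac{D^2}{2\eta T}+\frac\eta2(\sigma^2+d\varsigma^2).$$
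Replace one sample by an independent copy and reuse the noise. Let $\ell,\ell'$ be the Lipschitz parameters of the two rescaled losses, and let $\bar\ell,\bar\ell'$ be the averages over the two datasets. By monotonicity of $\nabla\hat F$, the distance $\Delta_t$ between the iterates satisfies
$$\Delta_{t+1}^2\le\Delta_t^2+2\eta\Delta_t(\ell+\ell')/N+\eta^2(\bar\ell+\bar\ell')^2.$$
Summing and solving the resulting quadratic inequality gives
$$\max_t\Delta_t\le2\eta T(\ell+\ell')/N+\eta\sqrt T(\bar\ell+\bar\ell').$$
By exchangeability and $T=N^2$,
$$\mathbb E[F_R(\bar w)-\hat F(\bar w)]\le\mathbb E[\ell\max_t\Delta_t]\le6\eta T\sigma^2/N.$$
With our step size, the two bounds sum to $O(D[\hat\sigma/\sqrt N+\varsigma\sqrt{d/T}])$. Substituting $\varsigma$ proves the lemma. ∎

**Proof of Theorem 3.1.** The three stages are private and use disjoint users, so the algorithm is private. Every feasible point has excess risk at most $D\,\mathbb E\mathcal L$. This settles the case $p=1$. For $p<1$, (3) shows that events of probability $O(1/(nm))$ contribute only $O(DI_1)$ to the expected risk. We may therefore work on the success events of Lemmas B.1 and B.2.

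We take $n$ large enough that $4H/s<1/2$, and use
$$\tfrac12\min\{1,mx\}\le1-(1-x)^m\le mx\qquad(0\le x\le1).\tag{4}$$

*Scale.* Let $\nu_j=\nu((2^{j-1},2^j])$, so that $q_j=1-(1-r_0\nu_j)^m$. Put $R=0$ if First returns $\bot$. By Lemma B.1 and (4), every interval above $R$ has $\nu_j\le8H/(smr_0)=O(\Lambda p)$. Splitting at $Q(p)$ gives
$$\mathbb E[\mathcal L\mathbf 1\{\mathcal L>R\}]\le I_1+O(\Lambda p)\sum_{j:\,2^{j-1}<Q(p)}2^j\le I_1+O(\Lambda pQ(p))=O(\Lambda I_1).\tag{5}$$
If $R=0$, this proves the theorem. Otherwise the returned interval has probability at least $H/(8smr_0)\ge\max\{p,H/(8sm)\}$. Consequently
$$pR\le2I_1,\qquad \frac{HR^2}{32sm}\le\sigma^2\le pR^2+I_2^2.\tag{6}$$

*Second moment.* Put $x=\sigma^2/R^2$. A user submits $r$ with probability $1-(1-rx)^m$.

If First returns $r$, then $mrx\ge H/(8s)$, so $\hat\sigma^2\le128\sigma^2$. If $r/2$ is also a candidate, then $mrx/2\le8H/s$, so $\sigma\le\hat\sigma$. If it is not, then $r\le1/(nm)$ and $\hat\sigma\ge R\ge\sigma$.

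If First returns $\bot$, then $mx\le8H/s$, so $\sigma\le\hat\sigma$, and (6) gives $\hat\sigma^2\le512\sigma^2$. Thus $\sigma\le\hat\sigma\le23\sigma$ in every case.

*Risk.* By (3) and (6),
$$\kappa\sigma\le\sqrt2\,pR+\kappa I_2\le3\mathcal R(\nu),\qquad aR/m\le pR\le2I_1.$$
Lemma B.2 now bounds the excess risk for $F_R$ by $O(\Lambda^{3/2}D\mathcal R(\nu))$. The function $F-F_R$ is Lipschitz with constant $\mathbb E(\mathcal L-R)_+$. By (5), passing from $F_R$ to $F$ adds $O(\Lambda DI_1)$. ∎

### B.2 Lower bound

This subsection and Appendix C use the same setup. Draw $\theta$ uniformly from $[-1/2,1/2]^d$, and draw the samples from a law $P_\theta$ with mean $\mu=\rho\theta/\sqrt d$. Call the family *hard* for a class of algorithms if every algorithm in the class with output $\|W\|\le1$ satisfies
$$\mathbb E\langle W,\theta\rangle\le\sqrt d/8.$$
All classes that we consider are closed under post-processing.

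**Lemma B.3.** *For a hard family, each SCO algorithm in the class has expected excess risk at least $D\rho/16$ for some $\theta$, with losses $-\langle w,z\rangle$ on a ball of diameter $D$. Each mean estimator in the class has error at least $\rho/32$ with probability at least $1/16$, for some $\theta$.*

*Proof.* The variable $X=\|\mu\|-\langle W,\mu\rangle$ lies in $[0,\rho]$. Since $\mathbb E\|\theta\|\ge\mathbb E\|\theta\|_1/\sqrt d=\sqrt d/4$, we have $\mathbb EX\ge\rho/8$. It follows that $\Pr(X\ge\rho/16)\ge1/16$.

For SCO, center the ball at zero and take $W=2\hat w/D$. The excess risk is then $DX/2$. For estimation, take $W=\hat\mu/\|\hat\mu\|$, or $W=0$ if $\hat\mu=0$. Then $X\le2\|\hat\mu-\mu\|$. ∎

Let $\psi_i$ be the score of user $i$, that is, the gradient in $\theta$ of the user's log-likelihood, with coordinate $l$ multiplied by $1/4-\theta_l^2$. The likelihood may be conditioned on latent variables that are independent of $\theta$. Integration by parts in each $\theta_l$ gives the fingerprinting identity
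$$2\,\mathbb E\langle W,\theta\rangle=\sum_l\mathbb E\Big[(\tfrac14-\theta_l^2)\,\partial_{\theta_l}\mathbb E[W_l\mid\theta]\Big]=\sum_{i=1}^n\mathbb E\langle W,\psi_i\rangle.\tag{7}$$

**Lemma B.4.** *Let $\delta\le\varepsilon/\sqrt d$, and let $W$ be a private output with $\|W\|\le1$. Let $\mathcal G$ be a $\sigma$-field containing the data of all users except $i$. Suppose that $\psi$, $\mathcal G$ and the data are jointly independent of the algorithm's coins. If $\mathbb E[\psi\mid\mathcal G]=0$ and $\mathbb E[\psi\psi^\top\mid\mathcal G]\preceq V^2I_d$ for a $\mathcal G$-measurable $V\ge0$, then*
$$\mathbb E\langle W,\psi\rangle\le4\varepsilon\,\mathbb EV.$$

*Proof.* Let $W'$ be the output when user $i$'s samples are replaced by zeros. Put $X=\langle W,\psi\rangle$ and $X'=\langle W',\psi\rangle$. Fix the data and $\psi$. Integrating the privacy inequalities for the positive and negative parts gives
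$$\mathbb EX\le\mathbb EX'+(e^\varepsilon-1)\mathbb E|X'|+2\delta\|\psi\|.$$
Now condition only on $\mathcal G$. Then $W'$ is independent of $\psi$, so $\mathbb EX'=0$, $\mathbb E|X'|\le V$ and $\mathbb E\|\psi\|\le\sqrt d\,V$. The claim follows from $e^\varepsilon-1\le2\varepsilon$. ∎

**Proof of Theorem 3.2.** Fix a function $h:(0,1)\to[0,1]$. To draw a sample, first draw $U$ uniformly. Then draw $x\in\{\pm1\}^d$ with independent coordinates and mean $h(U)\theta$, and put
$$z=Q(U)\,x/\sqrt d.$$
Thus $\|z\|\sim\nu$ for every $\theta$, and $\rho=\int_0^1Qh$.

Write $h_{ij}=h(U_{ij})$. Conditional on the $U_{ij}$, the weighted score is
$$\psi_{i,l}=(\tfrac14-\theta_l^2)\sum_{j=1}^m\frac{h_{ij}x_{ijl}}{1+h_{ij}\theta_lx_{ijl}}.$$
Given $\theta$ and the $U_{ij}$, these variables are independent and centered, with variances at most $\frac1{12}\sum_jh_{ij}^2$. Hence (7) and Lemma B.4 give
$$\mathbb E\langle W,\theta\rangle\le n\varepsilon\,\mathbb E\Big(\sum_jh_{1j}^2\Big)^{1/2}\le n\varepsilon\min\{m\|h\|_1,\sqrt m\|h\|_2\}.$$
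Without using privacy, (7) and Cauchy–Schwarz give the further bound $\sqrt{dnm}\,\|h\|_2$. The family is therefore hard whenever
$$\min\Big\{\frac ma\|h\|_1,\ \frac{\sqrt m}a\|h\|_2,\ \sqrt{nm}\,\|h\|_2\Big\}\le\frac18.\tag{8}$$

First take $h=\frac1{16}\mathbf 1_{(0,p]}$. If $a\le1$, then $mp\le2a$, so the first entry in (8) is at most $1/8$. If $a>1$, then $mp\le2a^2$, so the second entry is at most $1/8$. This choice gives $\rho=I_1/16$.

If $\kappa I_2>I_1$, then $p<1$, and we instead take
$$h=\frac{\kappa\,Q}{16I_2}\mathbf 1_{(p,1)}.$$
By (3), $\kappa^2Q(p)\le2I_1<2\kappa I_2$, so $h\le1$. Also $\|h\|_2=\kappa/16$, so the second or third entry in (8) is at most $1/8$. This choice gives $\rho=\kappa I_2/16$.

In either case $\rho\ge\mathcal R(\nu)/32$, and Lemma B.3 completes the proof. ∎

**Proof of Corollary 3.3.** For (i), extend $Q$ by zero beyond $1$. Monotonicity and Hölder's inequality give
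$$I_1\le\int_0^{a/m}Q+\int_0^{a^2/m}Q\le\min_{j\in\{2,k\}}G_j(a/m)^{1-1/j}+G_2a/\sqrt m.$$
Since $I_2\le G_2$, we get $\mathcal R(\nu)\le2\mathcal E$. Every feasible point also has excess risk at most $DG_2$.

For (ii), we have $I_1\le Gp^{1-1/k}$. If $p<1$, then $I_2^2\le Q(p)^{2-k}G^k\le G^2p^{1-2/k}$, and otherwise $I_2=0$. Thus $\mathcal R(\nu)\le3Gp^{1-1/k}$ by (3). Conversely, $Q=Gp^{-1/k}\mathbf 1_{(0,p]}$ has $I_1=Gp^{1-1/k}$. Apply Theorems 3.1 and 3.2. ∎

## C Proofs for Section 4: Infinite variance

### C.1 Upper bounds

We use Theorem 3.1 of Lowy (2026) with moment order two. If $n\ge C\Lambda^4/\varepsilon$ and $\mathbb E\|z-\mathbb Ez\|^2\le\sigma^2$ for a public $\sigma$, it gives a private estimator whose error, with probability $0.99$, is
$$\widetilde O\Big(\sigma\sqrt{(a+a^2)/m}\Big).\tag{9}$$

**Proof of the upper bound in Theorem 4.1.** On half of the users, split each block into triples. If $m<3$, first merge users in groups of three, which preserves privacy and changes only constants. Replace each triple by the first point $x$ of its closest pair.

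Let $r$ be the median of the three distances to $\mu$. The closest pair is at distance at most $2r$, and one of its points is within $r$ of $\mu$. Hence $\|x-\mu\|\le3r$. Moreover, $r^2$ is at most the sum of the three pairwise products of these independent distances. Therefore
$$\mathbb E\|x-\mu\|^2\le27G^2.$$
Applying (9) to the new samples gives a private center $u$ with
$$\|u-\mu\|=\widetilde O\Big(G+G\sqrt{(a+a^2)/m}\Big).$$
If $p=1$, then $a\ge\sqrt m/2$, and we return $u$.

Otherwise $\|u-\mu\|\le\Gamma G$ for a public $1\le\Gamma=\widetilde O(1)$. Project each sample of the remaining users onto the ball of radius $R=2\Gamma Gp^{-1/k}$ around $u$. This ball contains every point within $R/2$ of $\mu$, so the bias is at most $G^k/(R/2)^{k-1}\le Gp^{1-1/k}$.

A projected sample is within $\min\{2R,\|z-\mu\|\}$ of $\mu$. Its variance is therefore at most $(2R)^{2-k}G^k=\widetilde O(G^2p^{1-2/k})$. A second application of (9) gives error $\widetilde O(Gp^{1-1/k})$. The two stages use disjoint users, so the estimator is private. ∎

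**Proof of tightness in Theorem 4.2.** Query the averages of $B$ disjoint batches of size $t=\lfloor m/B\rfloor$. By symmetrization and $k\le2$,
$$\mathbb E\Big\|\sum_{j\le t}(z_j-\mu)\Big\|^k\le2^k\,\mathbb E\Big(\sum_{j\le t}\|z_j-\mu\|^2\Big)^{k/2}\le2^ktG^k.$$
Apply the preceding estimator to the batch averages, with $B$ samples per user and moment bound $2Gt^{-(1-1/k)}$. Since $B\le a^2$, its error is $\widetilde O\big(G(B/m)^{1-1/k}a/\sqrt B\big)$. ∎

### C.2 Lower bounds

For $1\le K\le m$, let $S_j=\min\{1/U_j,m/K\}$, where $U_1,\dots,U_m$ are independent and uniform. Thus $\Pr(S_j\ge t)=1/t$ for $1\le t\le m/K$. For a subspace $E\subset\mathbb R^m$, define
$$\pi(E,S):=\sup_{v\in E\setminus\{0\}}\frac{\langle v,\mathbf 1\rangle^2}{\|S\odot v\|^2}\le m,$$
where $\odot$ is the coordinatewise product. This is the precision of the best unbiased weighted average with weights in $E$.

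**Lemma C.1 (Fixed weights).** *If $E$ is fixed and has dimension at most $B$, then*
$$\Pr\big(\pi(E,S)>64K\big)\le(17m)^Be^{-K/4}.$$

*Proof.* Fix $v$ with $\|v\|_1=1$. We first show that $\|S\odot v\|^2\ge1/(16K)$ except with probability $e^{-K/4}$.

If the coordinates with $|v_j|>1/(4K)$ have $\ell_1$ mass at least $1/4$, this follows from $S_j\ge1$. Otherwise the coordinates with $1/(4m)\le|v_j|\le1/(4K)$ have mass at least $1/2$. For each of them,
$$\Pr\big(S_j|v_j|\ge1/(4K)\big)=4K|v_j|.$$
These events are independent, and their probabilities sum to at least $2K$. By Chernoff's bound, at least $K$ occur except with probability $e^{-K/4}$. This proves the claim.

Apply the claim to a $1/(8m)$-net, in $\ell_1$, of the $\ell_1$ unit sphere of $E$. There is such a net with at most $(17m)^B$ points. Moving to the nearest net point changes $\|S\odot v\|$ by at most $1/(8K)\le1/(8\sqrt K)$. Hence $\|S\odot v\|\ge\|v\|_1/(8\sqrt K)$ throughout $E$, with the stated probability. ∎

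**Lemma C.2 (Adaptive weights).** *Let $g_1,\dots,g_m\sim\mathcal N(0,I_d)$ be independent of each other and of $S$. Let $v_1,\dots,v_B\in\mathbb R^m$ be orthonormal, with each $v_t$ a function of $Y_1,\dots,Y_{t-1}$, where $Y_t=\sum_jv_{tj}S_jg_j$. Let $E(Y)$ be their span.*

*(i) The vector $\chi=\mathbb E[\sum_jg_j/S_j\mid S,Y]$ is centered and has covariance $\mathbb E[\pi(E(Y),S)]\,I_d$.*

*(ii) For an absolute constant $C_0$,*
$$\Pr\big(\pi(E(Y),S)>64K\big)\le\exp(C_0B^2\Lambda-K/4).$$

*Proof.* Condition on $S$, and orthonormalize the vectors $S\odot v_t$ in order to obtain $e_1,\dots,e_B$. Put $\gamma_t=\sum_je_{tj}g_j$. The first $t$ of the $\gamma$'s carry the same information as the first $t$ of the $Y$'s, and $e_t$ is determined before $\gamma_t$ is observed.

By rotation invariance and induction on $t$, the $\gamma_t$ are independent standard Gaussians. Given them, the part of the matrix $(g_j)$ orthogonal to $e_1,\dots,e_B$ is centered. With $x=(1/S_j)_j$, it follows that
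$$\chi=\sum_t\langle x,e_t\rangle\gamma_t.$$
This is a sum of martingale differences, so it is centered and has covariance $\mathbb E[\sum_t\langle x,e_t\rangle^2]I_d$. The sum in brackets is the squared length of the projection of $x$ onto $S\odot E(Y)$. Since $\langle x,S\odot v\rangle=\langle v,\mathbf 1\rangle$, it equals $\pi(E(Y),S)$. This proves (i).

For (ii), let $\phi_M$ be the density of $\mathcal N(0,M\otimes I_d)$. For a transcript $y$, let $M(S,y)$ be the Gram matrix of the vectors $S\odot v_t(y)$. Given $S$ and the earlier answers, $Y_t$ has the same conditional law as if these weights had been fixed in advance. Multiplying the conditional densities shows that the density of $Y$ given $S$ is $\phi_{M(S,y)}(y)$.

Every such matrix satisfies $I\preceq M\preceq m^2I$. Round its entries symmetrically to multiples of $\zeta=1/(2dB^2)$ and add $B\zeta I$. The result $M'$ satisfies
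$$M\preceq M'\preceq\Big(1+\frac1{dB}\Big)M,\qquad\text{so}\qquad \phi_M\le\Big(\frac{\det M'}{\det M}\Big)^{d/2}\phi_{M'}\le2\phi_{M'}$$
pointwise. The possible matrices $M'$ form a fixed set $\mathcal M$ of size $e^{O(B^2\Lambda)}$. Therefore
$$\Pr\big(\pi(E(Y),S)>64K\big)\le2\sum_{M'\in\mathcal M}\int\phi_{M'}(y)\Pr_S\big(\pi(E(y),S)>64K\big)\,dy.$$
Inside the integral, $E(y)$ is a fixed subspace. Lemma C.1 bounds the right side by $2|\mathcal M|(17m)^Be^{-K/4}$, which proves (ii). ∎

**Proof of the lower bounds in Theorem 4.2.** Take $K$ as in the theorem, and draw each sample as
$$z_{ij}=\frac{\rho\theta+bS_{ij}g_{ij}}{\sqrt d},\qquad b=c_kG\Big(\frac Km\Big)^{1-1/k},$$
with independent scales and standard Gaussians as above. We have
$$\mathbb ES_{ij}^k\le\frac k{k-1}\Big(\frac mK\Big)^{k-1},\qquad \mathbb E\big(\|g_{ij}\|/\sqrt d\big)^k\le1.$$
For small $c_k$, it follows that $(\mathbb E\|z-\mu\|^k)^{1/k}\le G/2$ for every $\rho$. If $\rho\le G$, then also $\mathbb E\|z\|^k\le G^k$.

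Fix the coins that select the queries, and fix a user $i$. Let $\mathcal G$ be generated by $\theta$ and the other users' data. Given $\mathcal G$, the queries to user $i$ form a deterministic adaptive strategy. By removing redundant queries, orthonormalizing and padding, we may assume that there are exactly $B$ orthonormal queries. Given $\theta$, their answers are equivalent to the vectors $Y_t$ in Lemma C.2.

We claim that $\mathbb E[\pi\mid\mathcal G]\le65K$. If $K=m$, this holds because $\pi\le m$. Otherwise, for large $C$, Lemma C.1 in the oblivious case or Lemma C.2(ii) in the adaptive case gives $\Pr(\pi>64K\mid\mathcal G)\le1/m$, which proves the claim.

Conditional on the scales, the weighted score of user $i$ is
$$\psi_i=\frac\rho b\,\mathrm{diag}(\tfrac14-\theta_l^2)\sum_jg_{ij}/S_{ij}.$$
The output $W$ depends on this user only through the answers. We may therefore replace $\psi_i$ in (7) by its conditional expectation given $\mathcal G$, the user's scales and $Y$. By Lemma C.2(i), the replacement is centered given $\mathcal G$, with covariance at most $\frac{65K\rho^2}{16b^2}I_d$. Lemma B.4 now yields
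$$\mathbb E\langle W,\theta\rangle\le\frac{n\varepsilon\rho\sqrt{65K}}{2b}.$$
The same bound holds after averaging over the query coins. Thus the family is hard whenever $\rho\le ab/(33\sqrt K)$. Take this largest value of $\rho$ for mean estimation, and its minimum with $G$ for SCO. Lemma B.3 proves both bounds. ∎

**Proof of the lower bound in Theorem 4.1.** Every estimator is oblivious of rank $m$, so Theorem 4.2 gives the term $Ga/\sqrt m$. For the other term, use the family in the proof of Theorem 3.2 with
$$Q=\tfrac12Gp^{-1/k}\mathbf 1_{(0,p]},\qquad h=\tfrac1{16}\mathbf 1_{(0,p]}.$$
It satisfies $\mathbb E\|z-\mu\|^k\le2^k\mathbb E\|z\|^k=G^k$ and is hard with $\rho=Gp^{1-1/k}/32$. Apply Lemma B.3. ∎

## D Proof for Section 5: Parameter-free mean estimation

We use two item-level results of Bun et al. (2015).

1. *Interior points.* Fix $0<\varepsilon_0<1/4$. Suppose that an $(\varepsilon_0,1/(50N^2))$-DP algorithm, on every input in $\{1,\dots,J\}^N$, returns a point of the domain between the smallest and largest inputs with probability at least $3/4$. Then $N=\Omega(\log^*J)$.
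2. *Resampling.* Let $\varepsilon\le1$ and $N\ge2N_0$. Running an $(\varepsilon,\delta)$-DP algorithm on $N_0$ items sampled with replacement from $N$ items is $(\varepsilon',4e^{\varepsilon'}N_0\delta/N)$-DP, where $\varepsilon'=6\varepsilon N_0/N$.

**Proof of Theorem 5.1.** Suppose that a private estimator fails with probability at most $1/5$ on every mixture in the statement. Put $N=25nm$, and fix a small $\gamma\in(0,1)$ that depends only on $n,m,k,\Gamma$.

Given $t_1,\dots,t_N\in\{1,\dots,J\}$, draw $\mu\sim\mathcal N(0,1)$. Generate each of $nm$ samples by choosing $t$ uniformly from the input and drawing from $\mathcal N(\mu,\gamma^{4t})$. Group the samples into $n$ users and run the estimator. Output the element of $\{1,\dots,J\}$ nearest to
$$\frac{\log|\hat\mu-\mu|}{2\log\gamma}.$$
Changing one sampled item changes only one user. By the resampling result, this algorithm is $(0.24,\delta)$-DP. For small $c$, we have $\delta\le1/(50N^2)$.

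Let $t_-$ and $t_+$ be the smallest and largest inputs. Given $\mu$, the samples are i.i.d. from a Gaussian mixture with mean $\mu$ and $(\mathbb E|z-\mu|^k)^{1/k}\le C_k\gamma^{2t_-}$. Choose $\gamma$ so that $\gamma\,\Gamma C_k<1$. Then, with probability at least $4/5$,
$$|\hat\mu-\mu|<\gamma^{2t_--1}.$$

On the other hand, given the samples and their chosen scales, the posterior of $\mu$ is Gaussian with precision at most $(1+nm)\gamma^{-4t_+}$. Hence
$$\Pr\big(|\hat\mu-\mu|\le\gamma^{2t_++1}\big)\le\gamma\sqrt{1+nm}\le1/20$$
for small $\gamma$. With probability at least $3/4$, the logarithmic ratio therefore lies in $(t_--1/2,\,t_++1/2)$, and the output lies in $[t_-,t_+]$.

This solves the interior point problem for every $J$ with the same $N$, contradicting $N=\Omega(\log^*J)$. ∎
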